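\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sens}{\operatorname{sens}}

\title{Deep Low-Rank Transformers Provably Miss the\\ One-Nearest Neighbor in Long Contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One attention head of rank $d$ retrieves the nearest neighbor of a query among any number $N$ of points on the sphere in $\RR^d$. Amsel, Yehudai and Bruna showed that depth lets heads of rank $r<d$ do the same for $N=2$, and conjectured that it cannot do so in long contexts. We prove a quantitative form of this conjecture for every $r=o(d/\log d)$. For uniformly random points and $N\le e^{cd/r}$, a hard-attention transformer with $L$ layers, $H$ heads and $T$ further decoding steps is essentially no better than the zero predictor unless $(T+1)(Hd)^L\ge N^{\Omega(1)}$. This holds for causal prediction and for bidirectional prediction at all positions, with arbitrary width, weights and token-wise maps. It extends to softmax networks that have bounded weights or tolerate small numerical errors. For cross-attention with linear keys we treat every $r<d$: at any depth, the number of heads needed to serve all context lengths is $\exp(\widetilde\Theta(d-r))$.
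\end{abstract}

\section{Introduction}

Retrieval by similarity is a basic operation of the transformer \citep{vaswani}: a query is compared with the tokens of the context, and the best match is passed on. The one-nearest neighbor (1-NN) rule on the sphere $\mathbb S^{d-1}$ is its simplest model. A single attention head represents this rule, and Li et al.~\citep{li} showed that gradient descent finds such a head. The learned query-key matrix acts on $\RR^d$ as a multiple of the identity, so it has full rank. Heads used in practice have rank far below the embedding dimension, and it is not clear what is lost by this choice.

Amsel, Yehudai and Bruna~\citep{amsel} studied this question for one layer. With $N=2$ context points and a linear readout, they showed that squared error $\epsilon$ requires roughly $(d/r)^{\Omega(1/\epsilon)}$ heads of rank $r$, and exponentially many when $\epsilon=O(1/d)$. They also showed that a second layer removes the obstruction, since polynomially many rank-one heads then suffice for $N=2$. They conjectured that every low-rank construction must deteriorate with $N$, so that long contexts need full rank regardless of depth. We know of no earlier unconditional lower bound on the rank for this task beyond one layer.

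We approach the conjecture with the device that Li et al.\ used to analyze training. They give the context points uncorrelated labels, so that the loss records only how the attention is distributed, and then use rotational invariance to reduce the geometry to scalars. The same device reduces the risk of an arbitrary deep network to the probability that its computation ever notices the nearest neighbor. Our contributions are as follows.
\begin{itemize}
\item We prove that the size of a constant-depth rank-$r$ transformer for 1-NN must grow as a power of $N$, up to $N=e^{cd/r}$ (Theorem~\ref{thm:deep} and Corollary~\ref{cor:soft}). For $r=o(d/\log d)$, polynomially many heads fail on contexts of polynomial length, even with a polynomially long chain of thought.
\item For cross-attention with linear keys we determine the cost of every rank $r<d$, up to a logarithm in the exponent. Constant error requires $e^{\Omega(d-r)}$ heads at any depth, and $(d-r+1)^{O(d-r)}$ heads suffice for all $N$ at once (Theorem~\ref{thm:cross}).
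\item Our main technical observation is that, however deep the network is, the \emph{first} interaction between two tokens is described by halfspaces of dimension about $r$. These halfspaces have small measure, and there are too few of them to follow the nearest neighbor relation in dimension $d$.
\end{itemize}
In summary, depth does not compensate for low rank in long contexts. The conjecture does need two qualifications, and we show that it is false without either of them. The size must be limited in terms of $d$, and a single designated query must not be broadcast to the context. For general networks, our lower bound leaves the range $d/\log d\lesssim r<d$ open.

\section{Preliminaries}
This section describes the data, the architecture and the measure of error. Throughout, $d\ge3$, $N\ge2$, $r\ge1$ and $n=N+1$.

\subsection{In-Context Retrieval Framework: One-Nearest Neighbor}

\begin{assumption}[Data Distribution]\label{ass:data}
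The tokens $z_i=(x_i,y_i)$, $i\in[n]$, are independent with a common law $\sigma$. Under $\sigma$, the point $x_i$ is uniform on $\mathbb S^{d-1}$ and the label $y_i$ is an independent uniform sign.
\end{assumption}

\begin{definition}[One-Nearest Neighbor]
For a query position $I\in[n]$, let $i^*=\arg\max_{j\ne I}\ip{x_j}{x_I}$ and $t_*=\ip{x_{i^*}}{x_I}$.
\end{definition}

The maximizer is almost surely unique. The point $x_{i^*}$ is the target of \citep{amsel}, and the label $y_{i^*}$ is the target of \citep{li}. The label of the query itself carries no information and is included for symmetry.

\subsection{Multi-Layer Low-Rank Transformers}

\begin{definition}[Rank-$r$ Transformer]\label{def:model}
The computation consists of $L$ \emph{layers} followed by $T\ge0$ \emph{decoding steps}, and we call both \emph{rounds}. In a layer every position has $H\ge1$ heads. In a decoding step position $n$ has one head and the other positions have none. The initial state $h_i^0$ is a function of $z_i$. In round $\ell$, a head of position $i$ assigns to each $j$ in a fixed nonempty set of \emph{visible} positions the score
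\begin{equation}\label{eq:score}
\ip{Q(h_i^{\ell-1})}{K_j(h_j^{\ell-1})}+b_j(h_j^{\ell-1}),\qquad Q(\cdot),K_j(\cdot)\in\RR^r .
\end{equation}
One position \emph{beats} another if it has a larger score, or an equal score and a smaller index. A \emph{hard} head returns the value $V_w(h_w^{\ell-1})$ of the \emph{winner} $w$, the position that beats all others. A \emph{softmax} head returns the softmax average of the values. The state $h_i^\ell$ is a function of $h_i^{\ell-1}$ and of the outputs of the heads of position $i$. A readout maps the final state to a prediction $(\hat x_i,\hat y_i)$.
\end{definition}

All maps are arbitrary Borel functions between Euclidean spaces. They may depend on the round, the head, the position $i$ and the length $N$. The definition therefore allows any width, feed-forward blocks and normalization, as well as absolute, relative and rotary positional encodings. A transformer is \emph{hard} if all its heads are hard.

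\begin{assumption}[Query Position]\label{ass:query}
One of the following holds.
\begin{itemize}
\item[(i)] \emph{Causal setting.} $I=n$, and position $n$ is visible to no other position.
\item[(ii)] \emph{Bidirectional setting.} $T=0$, visibility is unrestricted, and $I$ is uniform on $[n]$ and independent of the tokens. Thus every token must find its own neighbor, and the loss is averaged over positions.
\end{itemize}
\end{assumption}

Setting (i) includes decoder-only and encoder-decoder models. It also includes a chain of thought of length $k$, with $T=kLH$. To see this, store the states of the generated tokens in $h_n$ and merge them into the single item $j=n$, whose score is their maximum or log-sum-exp.

Some assumption of this kind is necessary. If one designated query is visible to the context, a first layer can copy $x_n$ to every position. Each position then computes $\ip{x_j}{x_n}$, and a second layer of rank one selects the largest.

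\subsection{Risk}
The two risks are
\[
\cR_x=\EE\|\hat x_I-x_{i^*}\|^2,\qquad \cR_y=\EE(\hat y_I-y_{i^*})^2 .
\]
Both equal $1$ for the zero predictor and $0$ for one hard head of rank $d$. For one softmax head with scores $d^3\ip{x_I}{x_j}$, $j\neq I$, both are $O(1/d)$ whenever $N\le e^{d/8}$ (Lemma~\ref{lem:gap}).

When softmax heads are present, we assume that their values lie in the unit ball. For $\eta\in(0,1]$, an \emph{$\eta$-run} is an execution in which the output of each softmax head is computed with Euclidean error at most $\eta$. We write $\cR_x^\eta$ and $\cR_y^\eta$ for the (outer) expected loss of the worst $\eta$-run.

\section{Main Results}
Section~\ref{sec:deep} gives the lower bound for general deep networks, and Section~\ref{sec:cross} treats cross-attention at every rank. Assumptions~\ref{ass:data} and~\ref{ass:query} are in force throughout. In each statement, $c$ and $C$ are positive absolute constants.

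\subsection{Lower Bound for Deep Transformers}\label{sec:deep}

\begin{theorem}[Depth Does Not Replace Rank]\label{thm:deep}
Consider a hard rank-$r$ transformer with $L\ge1$ layers. If
\begin{equation}\label{eq:range}
\big((T+1)(Hd)^L\big)^C\le N\le e^{cd/r},
\end{equation}
then
\[
\cR_y\ge1-N^{-1/50},\qquad \cR_x\ge1-N^{-1/50}-\frac{3\log N}{d}.
\]
In the causal setting, only the heads of position $n$ need to have rank $r$.
\end{theorem}

The proof is in Appendix~\ref{app:deep}. The theorem gives the dependence on $N$ predicted in \citep{amsel}. For fixed $L$ and $d^{C'L}\le N\le e^{cd/r}$, with $C'$ a large constant, the number of heads needed is $N^{\Theta(1)}$, since $N$ heads can read the whole context. Taking the largest admissible $N$ shows that a network with either risk at most $1/2$ for all $N$ must satisfy
\[
r\,\big(L\log(Hd)+\log(T+1)\big)=\Omega(d).
\]
With polynomially many heads and decoding steps, rank times depth must therefore be $\Omega(d/\log d)$. In the causal setting this remains true if a full-rank encoder processes the context first.

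For softmax heads, Definition~\ref{def:model} is too permissive for any lower bound in exact arithmetic. A single wide head with uniform weights can return the entire context scaled by a factor of order $1/N$. Either of two conditions excludes this. Call a transformer \emph{$\Lambda$-regular}, for $\Lambda\ge1$, if $\|Q\|,\|K_j\|\le\Lambda$ and the maps $Q,K_j,b_j,V_j$, the state updates and the readout are $\Lambda$-Lipschitz.

\begin{corollary}[Softmax Attention]\label{cor:soft}
Consider a rank-$r$ transformer with $L\ge1$ layers, and let $N\le e^{cd/r}$.
\begin{itemize}
\item[(i)] Allow hard and softmax heads with arbitrary weights. If $N\ge((T+1)(Hd/\eta)^L)^C$, then $\cR_y^\eta\ge1-2N^{-1/50}$ and $\cR_x^\eta\ge1-2N^{-1/50}-3(\log N)/d$.
\item[(ii)] Suppose that $T=0$, all heads are softmax heads, and the network is $\Lambda$-regular. If $N\ge(Hd\Lambda)^{CL^2}$, then in exact arithmetic $\cR_y\ge1-2/d$ and $\cR_x\ge1-4(\log N)/d$.
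\end{itemize}
\end{corollary}

The proof is in Appendix~\ref{app:soft}. Part (ii) covers the usual residual architecture with ReLU blocks. If its weight matrices, biases and positional vectors have norm at most $\Lambda_0\ge2$, its states stay in a ball of radius $(H\Lambda_0)^{O(L)}$. Projecting onto this ball and rescaling the values makes it $(H\Lambda_0)^{O(L)}$-regular without changing its output. Hence at constant depth, with polynomially many heads, polynomial weights and $r=o(d/\log d)$, both risks are at least $1-o(1)$ for some $N=\operatorname{poly}(d)$. One full-rank head with polynomial weights has risk $O(1/d)$ at the same length.

\subsection{Results for Cross-Attention at Every Rank}\label{sec:cross}

In the one-layer bounds of \citep{amsel}, keys are linear projections of the context points. We now keep this form of the keys and allow any depth. A \emph{linear-key decoder} is a causal transformer with $L=0$ in which, at step $k$, each $j\le N$ has key $\mathbf K_kx_j+c_{kj}(y_j)$ and bias $b_{kj}(y_j)$, where $\mathbf K_k\in\RR^{r\times d}$. Queries, values, state updates and the readout remain arbitrary. The parameter $T$ is the total number of heads, which may be spread over any number of cross-attention layers.

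\begin{theorem}[The Cost of Each Missing Dimension]\label{thm:cross}
Let $g=d-r\ge1$.
\begin{itemize}
\item[(i)] If $1\le T\le ce^{cg}$, there is an $N\le e^{d/8}$, depending only on $d$ and $r$, at which every hard linear-key decoder has $\cR_x,\cR_y\ge4/5$. With softmax heads, the same holds for $\cR_x^\eta,\cR_y^\eta$ provided that $T\eta^{-2}\log(2T)\le ce^{cg}$.
\item[(ii)] For each $\epsilon\in(0,1]$ there is a hard linear-key decoder with $T\le(8\sqrt{g+1}/\epsilon)^{g+1}$ parallel heads and maps independent of $N$ that has $\cR_x\le\epsilon$ for every $N$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:cross}. By part (i), polynomial size forces $r\ge d-O(\log d)$. The exponential bound of \citep{amsel} for this target concerns one layer and error $O(1/d)$, although it holds already at $N=2$ and for more general attention weights. Part (i) holds at constant error and at every depth. Part (ii) shows that the conjecture is false if no limit is placed on the size.

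Linearity of the keys cannot be dropped from part (i), by the following adaptation of the dimension reductions of Williams~\citep{williams} and Chen~\citep{chen}.

\begin{proposition}[Nonlinear Keys]\label{prop:nonlinear}
For $4\le r\le d$ and $\epsilon\in(0,1]$, there is a hard causal rank-$r$ transformer with $L=0$, $T=(d/\epsilon)^{O(d/\sqrt r)}$ and maps independent of $N$ that has $\cR_x\le\epsilon$ for every $N$.
\end{proposition}

\section{Sketch of Proof}\label{sec:sketch}
We outline the proof of Theorem~\ref{thm:deep}. All transformers in this section are hard. The \emph{transcript} of position $i$ is defined recursively. We set $\tau_i^0=z_i$, and $\tau_i^\ell$ consists of $\tau_i^{\ell-1}$ together with the pair $(w,\tau_w^{\ell-1})$ for the winner $w$ of each head of $i$ in round $\ell$. The transcript determines the state. We write $\tau_i(Z)$ for the final transcript on input $Z$.

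\paragraph{Reduction to a Contact Probability.}
Let $Z'$ be the input $Z$ with token $i^*$ replaced by an independent token, and let
\[
p_*=\PP\big(\tau_I(Z)\ne\tau_I(Z')\big).
\]
An independent label cannot be inferred from the other tokens. By rotational invariance, neither can the component of $x_{i^*}$ orthogonal to the query.

\begin{lemma}[Risk and Contact]\label{lem:risk}
$\cR_y\ge1-4p_*$ and $\cR_x\ge1-4p_*-\frac2d(1+\log(2N))$.
\end{lemma}

To study $p_*$, we isolate two tokens. Let $W$ be a sample of $n$ tokens, let $J$ be uniform on $[n]\setminus\{I\}$, and let $u,v$ be two further independent tokens, with points $x_u,x_v$. Write $W^u$ for $W$ with $u$ placed at $I$, $W^v$ for $W$ with $v$ placed at $J$, and $W^{uv}$ for both changes. We call $(W,I,J)$ the \emph{background}, and
\[
E=\{\tau_I(W^{uv})\ne\tau_I(W^u)\}
\]
the \emph{contact event}. Let $\Psi(\rho)=\PP(\ip{x_u}{x_v}\ge\rho)$. Take $Z=W^{uv}$. Given $Z$ and $I$, the event $J=i^*$ has probability $1/N$, and on this event $W^u$ plays the role of $Z'$. Thus $p_*=N\,\PP(E,\,J=i^*)$. Separating the case $t_*<\rho$ gives, for every $\rho$,
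\begin{equation}\label{eq:plant}
p_*\le e^{-N\Psi(\rho)}+N\,\PP\big(E,\ \ip{x_u}{x_v}\ge\rho\big).
\end{equation}

\paragraph{Contact Is Rare.}
For independent samples $Z$ and $\tilde Z$, let $\sens_m(Z,\tilde Z)$ be the number of $j$ such that replacing $Z_j$ by $\tilde Z_j$ changes $\tau_m(Z)$. Put
\begin{equation}\label{eq:S}
s=\lceil10\log_2n\rceil,\qquad S=(T+1)(40Hrs^2)^{3L+3}.
\end{equation}

\begin{lemma}[Low Sensitivity]\label{lem:sens}
If $H,L,T\le n$, then $\PP(\max_m\sens_m>S)\le n^{-2}$.
\end{lemma}

This is not yet a lower bound, because a full-rank head also has low sensitivity. We must show that the rare contacts cannot be aimed at the nearest neighbor.

\paragraph{First Contact Is Low-Dimensional.}
For a set $R$ of token pairs, write $R_u=\{v:(u,v)\in R\}$. Call $R$ \emph{simple} if there is a family of at most $N^{20r}$ sets such that every $R_u$ differs from some member of the family in $\sigma$-measure at most $N^{-2}$. The transpose of a simple set is also called simple.

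Until they first meet, the changes caused by $u$ and by $v$ spread independently. They meet when they reach the same position, or when a query vector computed from one token selects a key computed from the other. Such a meeting is a halfspace condition, and so it defines a simple set. Let $A(u)$ and $B(v)$ be the sets of positions whose final transcripts on $W^u$ and $W^v$, respectively, differ from those on $W$.

\begin{lemma}[Covering by Simple Sets]\label{lem:cover}
Let $N\ge100$, $L\ge1$ and $H,L,T\le n$. Then $\EE|A(u)|,\EE|B(v)|\le3S$. Moreover, each background determines a set $\cC$ of pairs $(u,v)$ with the following properties.
\begin{itemize}
\item[(i)] Almost surely, $E$ implies $(u,v)\in\cC$.
\item[(ii)] $\EE\,\sigma^{\otimes2}(\cC)\le12S^2/N$.
\item[(iii)] For each $D\ge1$, the pairs in $\cC$ with $|A(u)|,|B(v)|\le D$ are covered by at most $3(LH+T)D^2$ simple subsets of $\cC$.
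\end{itemize}
\end{lemma}

\paragraph{Sparse Simple Sets Miss the Neighbor.}
Define $\rho$ by $\Psi(\rho)=(\log N)/N$, and let $\nu$ be the law of $(u,v)$ conditioned on $\ip{x_u}{x_v}\ge\rho$. A simple set uses only $O(r\log N)$ bits of information about one token. The correlation satisfies $\rho^2=O((\log N)/d)$, so these bits say little about the other token.

\begin{lemma}[Sparse Simple Sets]\label{lem:simple}
Let $d^C\le N\le e^{d/(2000r)}$. If $R$ is simple and $\sigma^{\otimes2}(R)\le N^{-1/2}$, then $\nu(R)\le N^{-1/8}$.
\end{lemma}

Lemmas~\ref{lem:cover} and~\ref{lem:simple} show that the last term of Eq.~\eqref{eq:plant} is small, and Lemma~\ref{lem:risk} finishes the proof.

\section{Conclusion}
Independent labels and rotational invariance were used in \citep{li} to show that a full-rank head learns the 1-NN rule. We have used them to show that deep low-rank networks cannot represent it efficiently, which proves a quantitative form of the conjecture of \citep{amsel}. The lower bound is superpolynomial for $r=o(d/\log d)$ in general constant-depth networks, and for $d-r=\omega(\log d)$ in linear-key decoders of any depth. For general hard networks of constant depth, the logarithm of the optimal size lies between the orders $d/r$ and $(d/\sqrt r)\log d$. This gap remains open, as does the case of exact softmax networks with small feed-forward blocks and unbounded weights.

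\begin{thebibliography}{99}\small
\bibitem{alman} J. Alman and H. Yu. Fundamental limitations on subquadratic alternatives to transformers. ICLR, 2025.
\bibitem{amsel} N. Amsel, G. Yehudai and J. Bruna. Quality over quantity in attention layers: When adding more heads hurts. ICLR, 2025. Earlier version: On the benefits of rank in attention layers, arXiv:2407.16153.
\bibitem{ball} K. Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, 1997.
\bibitem{bhoj} S. Bhojanapalli, C. Yun, A. S. Rawat, S. Reddi and S. Kumar. Low-rank bottleneck in multi-head attention models. ICML, 2020.
\bibitem{boppana} R. Boppana. The average sensitivity of bounded-depth circuits. \emph{Inform. Process. Lett.}, 1997.
\bibitem{chen} L. Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. CCC, 2018.
\bibitem{cpw} L. Chen, B. Peng and H. Wu. Theoretical limitations of multi-layer transformer. Preprint, 2024.
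\bibitem{dg} S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. \emph{Random Structures Algorithms}, 2003.
\bibitem{dudley} R. M. Dudley. Central limit theorems for empirical measures. \emph{Ann. Probab.}, 1978.
\bibitem{hahn} M. Hahn. Theoretical limitations of self-attention in neural sequence models. \emph{TACL}, 2020.
\bibitem{hao} Y. Hao, D. Angluin and R. Frank. Formal language recognition by hard attention transformers: Perspectives from circuit complexity. \emph{TACL}, 2022.
\bibitem{hastad} J. H{\aa}stad. Almost optimal lower bounds for small depth circuits. STOC, 1986.
\bibitem{haussler} D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory A}, 1995.
\bibitem{li} Z. Li, Y. Cao, C. Gao, Y. He, H. Liu, J. M. Klusowski, J. Fan and M. Wang. One-layer transformer provably learns one-nearest neighbor in context. NeurIPS, 2024.
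\bibitem{lmn} N. Linial, Y. Mansour and N. Nisan. Constant depth circuits, Fourier transform, and learnability. \emph{J. ACM}, 1993.
\bibitem{mnp} R. Motwani, A. Naor and R. Panigrahy. Lower bounds on locality sensitive hashing. \emph{SIAM J. Discrete Math.}, 2007.
\bibitem{mussmann} S. Mussmann and S. Ermon. Learning and inference via maximum inner product search. ICML, 2016.
\bibitem{nelson} E. Nelson. The free Markoff field. \emph{J. Funct. Anal.}, 1973.
\bibitem{odonnell} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{opazo} V. Opazo. Three tokens force exponential feature rank in nonnegative kernel attention. arXiv:2608.11427, 2026.
\bibitem{ptw} R. Panigrahy, K. Talwar and U. Wieder. Lower bounds on near neighbor search via metric expansion. FOCS, 2010.
\bibitem{sanford} C. Sanford, D. Hsu and M. Telgarsky. Representational strengths and limitations of transformers. NeurIPS, 2023.
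\bibitem{tokui} S. Tokui, S. Yamaguchi and S. Kobayashi. Head dimension matters in language models for long-context retrieval. arXiv:2610.32213, 2026.
\bibitem{vaswani} A. Vaswani et al. Attention is all you need. NeurIPS, 2017.
\bibitem{williams} R. Williams. On the difference between closest, furthest, and orthogonal pairs. SODA, 2018.
\bibitem{wucao} L. Wu and Y. Cao. One-layer transformers provably learn in-context K-nearest neighbor prediction with chain-of-thought. arXiv:2610.16798, 2026.
\bibitem{infoflow} P. Yu, H. Jiang, Z. Bao and Q. Li. InfoFlow: A framework for multi-layer transformer analysis. arXiv:2605.17930, 2026.
\end{thebibliography}

\appendix
\section{Related Works}

\paragraph{Nearest Neighbors in Context.}
Li et al.~\citep{li} analyze the training of a full-rank head on the 1-NN task, and Wu and Cao~\citep{wucao} treat $K$ neighbors with a chain of thought. Alman and Yu~\citep{alman} prove conditional worst-case hardness of similarity search for subquadratic architectures. Our bounds are unconditional and hold for uniform inputs.

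\paragraph{Rank and Depth of Attention.}
Besides \citep{amsel}, rank bottlenecks of one head or one layer appear in \citep{bhoj,sanford}. Tokui et al.~\citep{tokui} study head dimension in long-context retrieval experimentally. Opazo~\citep{opazo} bounds the feature rank of kernel attention, which is a different quantity from the rank of the scores. Yu et al.~\citep{infoflow} separate one layer from two and propose a surrogate model for deeper networks. Chen, Peng and Wu~\citep{cpw} prove lower bounds for multi-layer decoders on function composition, in terms of width and precision. Theorem~\ref{thm:deep} restricts neither.

\paragraph{Techniques.}
Random restrictions were applied to hard attention by Hahn~\citep{hahn}, and the connection with constant-depth circuits is due to Hao, Angluin and Frank~\citep{hao}. The passage from the switching lemma to sensitivity follows \citep{lmn,boppana}. Hypercontractivity is a standard tool in lower bounds for hashing and near neighbor search \citep{mnp,ptw}. Gumbel noise was used to reduce softmax sampling to inner product search in \citep{mussmann}. The new step that connects these tools is Lemma~\ref{lem:cover}.

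\paragraph{Notations.}
Logarithms are natural unless a base is shown, and $[n]=\{1,\dots,n\}$. A $p$-restriction of the Boolean cube leaves each variable free with probability $p$ and otherwise fixes it to a uniform bit, independently. The \emph{depth} of a function on the cube is the least depth of a decision tree computing it. Its values need not be Boolean. The published results that we use are listed as (F1)--(F4) in Appendix~\ref{app:aux}.

\section{Proof for Theorem~\ref{thm:deep}}\label{app:deep}
We prove Lemmas~\ref{lem:risk}--\ref{lem:simple} in order and then combine them.

\subsection{Risk and Contact}
Projecting the predictions onto the unit ball does not increase either loss, so we may assume that both losses are at most $4$. Let $(\hat x',\hat y')$ be the prediction at position $I$ on $Z'$. It agrees with the prediction on $Z$ except with probability at most $p_*$. Hence
\[
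\cR_x\ge\EE\|\hat x'-x_{i^*}\|^2-4p_*,\qquad \cR_y\ge\EE(\hat y'-y_{i^*})^2-4p_* .
\]
Condition on $I$, $i^*$, $Z'$ and $t_*$. This fixes $(\hat x',\hat y')$. The label $y_{i^*}$ is still a uniform sign, and $x_{i^*}-t_*x_I$ is uniform on the sphere of radius $\sqrt{1-t_*^2}$ in $x_I^\perp$. The two expectations are therefore at least $1-\EE t_*^2$ and $1$. By Lemma~\ref{lem:caps}(i), $\PP(t_*^2>a)\le\min\{1,2Ne^{-da/2}\}$. Integrating over $a$ gives $\EE t_*^2\le\frac2d(1+\log(2N))$, which proves Lemma~\ref{lem:risk}. \qed

\subsection{Low Sensitivity}
Take independent samples $Z^{(0)},Z^{(1)}$ and a uniform $\omega\in\{0,1\}^n$, and set $Z_j=Z_j^{(\omega_j)}$ and $\tilde Z_j=Z_j^{(1-\omega_j)}$. Then $Z$ and $\tilde Z$ are independent samples. Fix $Z^{(0)}$ and $Z^{(1)}$. Each transcript becomes a function of $\omega$, and $\sens_m$ is the number of coordinates of $\omega$ to which $\tau_m$ is sensitive. Let $p=(40Hrs^2)^{-1}$. We apply $3L+2$ successive $p$-restrictions.

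\paragraph{Step (1): Layers.}
Suppose that every $\tau_m^{\ell-1}$ has depth at most $s$ on the current subcube, as is the case for $\ell=1$. Three restrictions give the same property for $\tau_m^\ell$.
\begin{enumerate}
\item The event that $j$ wins a given head of position $i$ is a conjunction of comparisons, each determined by three transcripts. It is therefore a CNF of width at most $3s$. By (F1), after one restriction it has depth at most $s$, except with probability $(15ps)^s\le2^{-s}$.
\item Encode the winner by $\lceil\log_2n\rceil\le\min\{s,n\}$ bits. Each bit is a disjunction of the preceding events, and hence a DNF of width at most $s$. After a second restriction it has depth at most $s$, except with probability $2^{-s}$.
\item We can now compute $\tau_i^\ell$ by evaluating $\tau_i^{\ell-1}$, the $H$ winners and their transcripts. This takes depth at most $s+H(s^2+s)\le3Hs^2$. By Lemma~\ref{lem:tree}, a third restriction reduces the depth to at most $s$, except with probability $(6pHs^2)^s\le2^{-s}$.
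\end{enumerate}
There are at most $3n^2H$ failure events per layer. The rank is not used in this step.

\paragraph{Step (2): Decoding steps.}
For a step $k$ and a vector $q\in\RR^r$, let $w_{k,q}(\omega)$ be the best visible position in $[N]$ when the query vector is $q$. Steps with no such position can be ignored. After Step (1), each context transcript takes at most $2^s$ values. All possible scores in step $k$ are thus among $n2^s$ affine functions of $q$. Any $a$ affine functions on $\RR^r$ have at most $(2a+1)^r$ sign patterns. Applying this to the pairwise differences shows that, for each $k$, there are at most $(n^24^s+1)^r\le2^{3sr}$ distinct functions $w_{k,q}$.

Apply items 1 and 2 to all these functions, with target depth $4sr$ in place of $s$. Since $5p\cdot4sr\le1/2$, the total failure probability is at most
\[
T\,2^{3sr}\cdot2n\cdot2^{-4sr}=2nT2^{-s}.
\]
Otherwise every $w_{k,q}$ has depth at most $4rs^2$. The current transcript of position $n$ determines its query vector $q$ and its own score. Step $k$ can therefore be carried out by evaluating $w_{k,q}$ and the transcript of that position. It follows that every final transcript has depth at most $D_0=5(T+1)rs^2$.

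\paragraph{Step (3): From depth to sensitivity.}
The restrictions compose to a $p^{3L+2}$-restriction. It fails to give depth at most $D_0$ with probability at most $(3n^2HL+2nT)2^{-s}\le5n^{-6}$. Generate it by choosing the free set independently of $\omega$ and fixing the other coordinates according to $\omega$.

Suppose that $\sens_m>S$ at $\omega$. The number of sensitive coordinates left free is binomial with mean greater than $Sp^{3L+2}\ge8D_0$. By Chebyshev's inequality, it exceeds $D_0$ with probability at least $1/2$. A decision tree must query every sensitive coordinate, so in that case the restriction has failed. Hence $\PP(\max_m\sens_m>S)\le10n^{-6}\le n^{-2}$, which proves Lemma~\ref{lem:sens}. \qed

\subsection{Covering by Simple Sets}
Fix a background and define
\[
A_\ell=\{m:\tau_m^\ell(W^u)\ne\tau_m^\ell(W)\},\qquad B_\ell=\{m:\tau_m^\ell(W^v)\ne\tau_m^\ell(W)\}.
\]
These sets increase with $\ell$ to $A=A(u)$ and $B=B(v)$. We say that $(u,v)$ \emph{collides in round $\ell$} if one of the following holds.
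\begin{itemize}
\item[(C0)] $A_\ell\cap B_\ell\ne\emptyset$.
\item[(C1)] There are $m\in A_\ell$, a head of $m$ in round $\ell$ with winner $w$ on $W^u$, and a visible $k\in B_{\ell-1}$, such that either $k=w$, or $k$ beats $w$ when $k$ is given its state from $W^v$. The query vector and the score of $w$ are taken from $W^u$.
\item[(C2)] Condition (C1) holds with the roles of $(u,A)$ and $(v,B)$ exchanged.
\end{itemize}
Let $\cC$ be the set of pairs that collide in some round. This definition does not refer to the run on $W^{uv}$.

\paragraph{Step (1): Superposition.}
We claim that, if there is no collision up to round $\ell$, then
\begin{equation}\label{eq:super}
\tau_m^\ell(W^{uv})=\tau_m^\ell(W^u)\ \text{ for }m\notin B_\ell,\qquad
\tau_m^\ell(W^{uv})=\tau_m^\ell(W^v)\ \text{ for }m\notin A_\ell .
\end{equation}
This holds for $\ell=0$ because $I\ne J$. Assume it for $\ell-1$.

First let $m\in A_\ell$. Since (C0) fails, $m\notin B_\ell$, so $m$ enters round $\ell$ with the same transcript on $W^{uv}$ as on $W^u$. On $W^{uv}$, positions outside $B_{\ell-1}$ have their transcripts from $W^u$, and positions in $B_{\ell-1}$ have their transcripts from $W^v$. Since (C1) fails, each winner on $W^u$ lies outside $B_{\ell-1}$ and is beaten by no member of $B_{\ell-1}$. It therefore still wins, with the same transcript. The case $m\in B_\ell$ is symmetric.

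Now let $m\notin A_\ell\cup B_\ell$. Each head of $m$ has the same query vector on all four inputs. It also has the same winner $w$, with the same transcript, on $W$, $W^u$ and $W^v$. Thus $w\notin A_{\ell-1}\cup B_{\ell-1}$, and $w$ keeps its transcript on $W^{uv}$. Every competitor on $W^{uv}$ has its state from $W^u$ or from $W^v$, where it loses to $w$. This proves Eq.~\eqref{eq:super}.

Almost surely $I\in A_0$. If there is no collision, it follows that $I\notin B$, and Eq.~\eqref{eq:super} excludes $E$. This proves (i).

\paragraph{Step (2): Collisions are rare.}
We show that a collision implies one of the events
\begin{align*}
G_0&=\{A\cap B\ne\emptyset\},\\
G_1&=\{\tau_m(W^{uv})\ne\tau_m(W^u)\text{ for some }m\in A\},\\
G_2&=\{\tau_m(W^{uv})\ne\tau_m(W^v)\text{ for some }m\in B\}.
\end{align*}
Consider the first round $\ell$ with a collision, so that Eq.~\eqref{eq:super} holds for $\ell-1$. Condition (C0) gives $G_0$. Suppose that (C0) fails and (C1) holds for $m,w,k$. If $\tau_m^\ell(W^{uv})=\tau_m^\ell(W^u)$, then on $W^{uv}$ the head has the same query vector and the same winner $w$, with the same transcript, as on $W^u$. But on $W^{uv}$ the position $k$ has its transcript from $W^v$. If $k\ne w$, it beats $w$, which is a contradiction. If $k=w$, we again have a contradiction, because $\tau_k^{\ell-1}(W^v)\ne\tau_k^{\ell-1}(W)=\tau_k^{\ell-1}(W^u)$. So the transcripts of $m$ differ, and $G_1$ holds. In the same way, (C2) gives $G_2$.

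Write $v=\tilde W_J$ for an independent sample $\tilde W$. By Lemma~\ref{lem:sens},
\[
\EE|B|\le\frac1N\,\EE\sum_m\sens_m(W,\tilde W)\le\frac{nS+1}N\le3S.
\]
In the bidirectional setting $(I,u)$ and $(J,v)$ are exchangeable, so $\EE|A|\le3S$ as well. In the causal setting $A\subseteq\{n\}$.

Condition on $(W,\tilde W,I,u)$, which fixes $A$. Over the choice of $J$, the events $G_0$ and $G_1$ have probabilities at most
\[
\frac1N\sum_{m\in A}\sens_m(W,\tilde W)\qquad\text{and}\qquad\frac1N\sum_{m\in A}\sens_m(W^u,\tilde W).
\]
Lemma~\ref{lem:sens} applies to both pairs of samples. Each event thus has probability at most $n^{-2}+S\,\EE|A|/N\le4S^2/N$. In the bidirectional setting $\PP(G_2)=\PP(G_1)$. In the causal setting $G_2$ can hold only with $m=n$, and then $G_0$ holds almost surely. This proves (ii).

\paragraph{Step (3): Collisions are simple.}
List each set of positions in increasing order, and let $\alpha,\beta\le D$ be positive integers. For (C0), consider the pairs for which the $\alpha$-th element of $A(u)$ equals the $\beta$-th element of $B(v)$. This set has at most $n+1$ distinct sections, so it is simple.

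For (C1), fix also a round $\ell$ and a head index. Let $R$ be the set of pairs for which (C1) holds for that head, with $m(u)$ the $\alpha$-th element of $A_\ell$ and $k(v)$ the $\beta$-th element of $B_{\ell-1}$. If $m(u)$ or its head does not exist, then $R_u$ is empty. Otherwise $u$ determines the position $m$, the winner $w$, the query vector $q\in\RR^r$ and the winning score $\theta$.

Fix $(m,w)$. The key $K(v)$ and the bias $b(v)$ of position $k(v)$ are then functions of $v$ alone. Where $k(v)$ is undefined, invisible or equal to $w$, membership in $R_u$ does not depend on $(q,\theta)$. On the rest of the space, membership means
\[
\ip q{K(v)}+b(v)-\theta>0\ \text{ if }k(v)>w,\qquad
\ip q{K(v)}+b(v)-\theta\ge0\ \text{ if }k(v)<w.
\]
By (F2), the sections have VC dimension at most $r+2$ on each of these two regions, and hence at most $2(r+2)\le6r$ in total. Applying (F2) again and summing over $(m,w)$, all sections are approximated within $N^{-2}$ by at most
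\[
1+n^2e(6r+1)(2eN^2)^{6r}\le N^{20r}
\]
sets. Thus $R$ is simple. The sets for (C2) are transposes of sets of the same form.

We have defined at most $3(LH+T)D^2$ sets. They lie in $\cC$ and cover its pairs with $|A|,|B|\le D$, which proves (iii). In the causal setting, (C1) and (C2) can involve only heads of position $n$, because $A_\ell\subseteq\{n\}$ and $n$ is visible only to itself. The ranks of the other heads are therefore never used. \qed

\subsection{Sparse Simple Sets}
Since $1/N\le\Psi(\rho)<1/2$, we have $\rho>0$, and Lemma~\ref{lem:caps}(i) gives $\rho^2\le2(\log N)/d\le1/(1000r)$.

\paragraph{Step (1): Comparison with a Gaussian pair.}
Let $\gamma,\gamma'$ be standard Gaussian vectors in $\RR^d$ with correlation $\rho$ in each coordinate. Let $\mu$ be the law of the pair of tokens obtained by normalizing them and adding independent labels. Relative to an independent pair, $(\gamma,\gamma')$ has density
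\[
(1-\rho^2)^{-d/2}\exp\Big(\frac{2\rho\ip\gamma{\gamma'}-\rho^2(\|\gamma\|^2+\|\gamma'\|^2)}{2(1-\rho^2)}\Big).
\]
The density of $\mu$ relative to $\sigma^{\otimes2}$ is the average of this expression over two independent Gaussian norms. The Gaussian Poincar\'e inequality gives $(\EE\|\gamma\|)^2\ge d-1$. By Jensen's inequality, wherever $\ip{x_u}{x_v}\ge\rho$ the density of $\mu$ is at least
\[
(1-\rho^2)^{-d/2}\exp\Big(-\frac{\rho^2}{1-\rho^2}\Big)\ge\frac1{2ed\,\Psi(\rho)},
\]
where the last step uses Lemma~\ref{lem:caps}(ii). Therefore $\nu\le2ed\,\mu$. Averaging indicator functions over the labels and applying (F3), we obtain for all sets $U,V$ of tokens
\begin{equation}\label{eq:rect}
\nu(U\times V)\le2ed\,\sigma(U)^{1/(1+\rho^2)}\sigma(V)^{1/2}.
\end{equation}

\paragraph{Step (2): Summing over the cover.}
The law $\nu$ is symmetric, so we may assume that the sections $R_u$ have the covering property. The marginals of $\nu$ equal $\sigma$, and given $u$ the density of $v$ is at most $N$.

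By Markov's inequality, the tokens $u$ with $\sigma(R_u)>N^{-1/3}$ have measure at most $N^{-1/6}$. Partition the remaining tokens into sets $U_1,\dots,U_M$, with $M\le N^{20r}$, such that for $u\in U_k$ the section $R_u$ is within $N^{-2}$ of a set $V_k$. Then $\sigma(V_k)\le2N^{-1/3}$. H\"older's inequality gives
\[
\sum_k\sigma(U_k)^{1/(1+\rho^2)}\le M^{\rho^2}\le N^{1/50}.
\]
By Eq.~\eqref{eq:rect},
\[
\nu(R)\le N^{-1/6}+N\cdot N^{-2}+2\sqrt2\,ed\,N^{1/50-1/6}\le N^{-1/8}
\]
when $N\ge d^C$ with $C$ large. This proves Lemma~\ref{lem:simple}. \qed

\subsection{Lower Bound on the Risk}
Take $c=1/2000$. The upper bound in Eq.~\eqref{eq:range} implies $r\le d$ and $s\le6d$, so Eq.~\eqref{eq:S} gives $S\le((T+1)(Hd)^L)^{84}$. For $C$ large, it follows that $S\le N^{1/400}$ and that the hypotheses of Lemmas~\ref{lem:sens}--\ref{lem:simple} hold. Note also that $LH+T\le S$ and $\log N\le S$.

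By Lemma~\ref{lem:cover}(ii), $\sigma^{\otimes2}(\cC)\le N^{-1/2}$ except on backgrounds of probability at most $12S^2N^{-1/2}$. Let $D=N^{1/32}$. The marginals of $\nu$ equal $\sigma$, so the pairs with $|A|>D$ or $|B|>D$ have expected $\nu$-measure at most $6S/D$. Lemma~\ref{lem:cover}(iii) and Lemma~\ref{lem:simple} now give
\[
\EE\,\nu(\cC)\le12S^2N^{-1/2}+6SN^{-1/32}+3SN^{1/16-1/8}\le21SN^{-1/32}.
\]
By Eq.~\eqref{eq:plant} and Lemma~\ref{lem:cover}(i),
\[
p_*\le\frac1N+(\log N)\,\EE\,\nu(\cC)\le22S^2N^{-1/32}\le22N^{1/200-1/32}\le\tfrac14N^{-1/50},
\]
where the last step holds because $N\ge3^C$. Lemma~\ref{lem:risk} completes the proof of Theorem~\ref{thm:deep}. \qed

\section{Proof for Corollary~\ref{cor:soft}}\label{app:soft}

\begin{lemma}[Sampling a Softmax Head]\label{lem:sample}
Let $\kappa\ge4/\eta^2$ be an integer. For each rank-$r$ transformer there is a random hard rank-$r$ transformer, drawn independently of the input, with $L$ layers, $\kappa H$ heads and $\kappa T$ decoding steps. On each input it produces the predictions of an $\eta$-run, except with probability at most $(nLH+T)e^{-\kappa\eta^2/8}$. The construction preserves visibility and linear keys.
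\end{lemma}

\begin{proof}
Replace each softmax head by $\kappa$ hard copies with the same query vector, and average their outputs. In each copy, add an independent standard Gumbel variable to each bias $b_j$. Given the earlier computation, the winners of the copies are independent samples from the softmax distribution. Their values lie in the unit ball, so the expected distance of their average from the exact output is at most $\kappa^{-1/2}\le\eta/2$. One sample changes this distance by at most $2/\kappa$. By McDiarmid's inequality, the distance exceeds $\eta$ with probability at most $e^{-\kappa\eta^2/8}$. Take a union bound over the $nLH+T$ heads.
\end{proof}

As before, we project the predictions onto the unit ball. The losses are then at most $4$ and are $4$-Lipschitz in the prediction.

\paragraph{Part (i).}
Let $\kappa=\lceil40\eta^{-2}\log N\rceil\le(d/\eta)^2$. Then $(\kappa T+1)(\kappa Hd)^L\le(T+1)(Hd/\eta)^{5L}$. For $C$ large, Theorem~\ref{thm:deep} applies to every realization of the hard transformer in Lemma~\ref{lem:sample}. The failure probability is at most $N^3\cdot N^{-5}$. Averaging over the realizations therefore loses at most $4N^{-2}\le N^{-1/50}$ in each bound.

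\paragraph{Part (ii).}
Let $\Delta_\ell$ be the largest distance between a state of the exact run and the corresponding state of an $\eta$-run after layer $\ell$. In layer $\ell$ the scores differ by at most $3\Lambda^2\Delta_{\ell-1}$, so the softmax weights differ by at most $6\Lambda^2\Delta_{\ell-1}$ in $\ell_1$ norm. Each head output then differs by at most $7\Lambda^2\Delta_{\ell-1}+\eta$. Hence
\[
\Delta_0=0,\qquad\Delta_\ell\le8H\Lambda^3(\Delta_{\ell-1}+\eta).
\]
The predictions thus differ by at most $\Lambda(16H\Lambda^3)^L\eta$. Choose $\eta$ so that this equals $1/(4d)$. The loss of every $\eta$-run is then within $1/d$ of the exact loss. Since $(Hd/\eta)^L\le(Hd\Lambda)^{O(L^2)}$, part (i) applies for $C$ large, and $2N^{-1/50}\le1/d$. Both bounds follow. \qed

\section{Proof for Theorem~\ref{thm:cross} and Proposition~\ref{prop:nonlinear}}\label{app:cross}

\subsection{Lower Bound for Linear Keys}
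We first treat hard decoders with $1\le T\le c_0e^{g/2048}$, where $c_0$ is a small absolute constant. This forces $g$, and hence $d$, to be large. Set
\[
N=\big\lceil e^{g/2048}/\Psi(1/4)\big\rceil,\qquad\lambda=N\Psi(1/4)\in[e^{g/2048},\,2e^{g/2048}].
\]
By Lemma~\ref{lem:caps}(ii), $\frac2d(1+\log(2N))\le\log\frac{16}{15}+\frac1{1024}+O(\frac{\log d}d)\le0.1$. In particular, $N\le e^{d/8}$. In this subsection we define $\rho$ by $N\Psi(\rho)=5$. Since $\lambda\ge5$, we have $\rho\ge1/4$.

\paragraph{Step (1): Contact sets are unions of small caps.}
The context is never updated. If $E$ holds, then $J$ wins, in one of the two runs, the first step at which the transcripts differ. The index $J$ is independent of $W^u$, and it is also independent of $W^{uv}$. Thus $\PP(E)\le2T/N$.

Given $(W,J,u)$, let $E_u$ be the set of tokens $v$ for which $E$ holds. Let $P_k$ be the orthogonal projection onto the row space of $\mathbf K_k$. Call $(W,J,u)$ \emph{good} if
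\begin{itemize}
\item[(a)] $J$ wins no step on $W^u$;
\item[(b)] $\sigma(E_u)\le\Psi(1/4)/2$;
\item[(c)] $\|P_kx_u\|^2\le1-g/(4d)$ for every $k$.
\end{itemize}
These conditions fail with probabilities at most $T/N$, $4T/\lambda$ and $Te^{-g/4}$, respectively. We use Markov's inequality for (b) and (F4) for (c).

Fix a good triple. By (a), $E_u$ is the union over $k$ of the sets of tokens $v$ that would beat the winner of step $k$ on $W^u$. Indeed, the runs agree until the first such step, and $J$ wins that step on $W^{uv}$. For each $k$ and each label, the corresponding set of points $x_v$ is cut out by one affine inequality with normal in the row space of $\mathbf K_k$. By (b), it has measure at most $\Psi(1/4)$. It is therefore empty or contained in $\{x:\ip xa\ge1/4\}$ for some unit vector $a$ in that row space.

\paragraph{Step (2): The caps miss the neighbor.}
By (c), $|\ip a{x_u}|\le1-g/(8d)$, so $0<\|a+x_u\|\le2(1-g/(32d))$. If $\ip xa\ge1/4$ and $\ip x{x_u}\ge\rho\ge1/4$, then
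\[
\Big\langle x,\frac{a+x_u}{\|a+x_u\|}\Big\rangle\ge\frac14+\frac g{128d}.
\]
By Lemma~\ref{lem:caps}(iii), such points have measure at most $\Psi(1/4)e^{-g/1024}$. For a triple that is not good, we use the trivial bound $\Psi(\rho)=5/N$ on the measure of $\{v:\ip{x_u}{x_v}\ge\rho\}$. Eq.~\eqref{eq:plant} gives
\[
p_*\le e^{-5}+5\Big(\frac TN+\frac{4T}\lambda+Te^{-g/4}\Big)+T\lambda e^{-g/1024}\le e^{-5}+32Te^{-g/2048}\le0.01.
\]
By Lemma~\ref{lem:risk}, both risks are at least $0.86$.

For softmax heads, apply Lemma~\ref{lem:sample} with $\kappa=\lceil8\eta^{-2}\log(100T)\rceil$. If $c$ is small, then $\kappa T\le c_0e^{g/2048}$. The failure probability is at most $0.01$, so $\cR_x^\eta,\cR_y^\eta\ge0.82$. This proves Theorem~\ref{thm:cross}(i). \qed

\subsection{Upper Bound for Linear Keys}
For $q\ne0$, let $f(q)$ be the point among $x_1,\dots,x_N$ that maximizes $\ip{x_j}q$. As in \citep{li}, rotational invariance reduces an expected matrix derivative of softmax attention to scalars. Here this gives a stability bound that does not depend on $N$.

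\begin{lemma}[Stability of the Neighbor]\label{lem:stable}
If fixed unit vectors $a,a'$ form an angle $\phi$, then $\EE\|f(a)-f(a')\|\le\sqrt d\,\phi$.
\end{lemma}

\begin{proof}
Let $F(q)=\sum_jx_je^{\ip{x_j}q}/\sum_je^{\ip{x_j}q}$. Its Jacobian $\Sigma(q)$ is the covariance matrix of the points under the softmax weights, and so it is bounded and positive semidefinite. By rotational invariance, $\EE F(\beta a)=\psi(\beta)a$ for all unit $a$ and $\beta>0$, where $\psi$ is smooth and $|\psi|\le1$. Differentiating gives
\[
\EE\,\Sigma(\beta a)=\psi'(\beta)\,aa^\top+\frac{\psi(\beta)}\beta\,(I_d-aa^\top).
\]
Since $\psi$ is bounded, there are arbitrarily large $\beta$ with $\psi'(\beta)\le1/\beta$. For such $\beta$ and any unit $b\perp a$, we have $\EE\operatorname{tr}\Sigma\le d/\beta$ and $\EE\,b^\top\Sigma b\le1/\beta$. Since $\|\Sigma b\|^2\le\operatorname{tr}\Sigma\cdot b^\top\Sigma b$, the Cauchy--Schwarz inequality gives $\EE\|\beta\Sigma b\|\le\sqrt d$. Integrating along the arc from $a$ to $a'$ yields $\EE\|F(\beta a)-F(\beta a')\|\le\sqrt d\,\phi$. Let $\beta\to\infty$ through these values and use dominated convergence.
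\end{proof}

Let $\delta=\epsilon/(\pi\sqrt{g+1})$. Choose a $\delta$-net of the unit sphere in the first $g+1$ coordinates, of size at most $(1+2/\delta)^{g+1}\le(8\sqrt{g+1}/\epsilon)^{g+1}$. For each net point $w$, let $P_w$ be the projection onto the span of $w$ and the last $d-g-1$ coordinate vectors. It has rank $r$. Use one head for each $w$, with scores $\ip{P_wx_n}{P_wx_j}$ and values $x_j$, for $j\le N$.

Let $\bar x$ consist of the first $g+1$ coordinates of $x_n$. The readout selects the head whose $w$ is closest to $\bar x/\|\bar x\|$, and so it outputs $f(P_wx_n)$. The angle $\phi$ between $x_n$ and $P_wx_n$ satisfies $\sin\phi=\|x_n-P_wx_n\|\le\delta\|\bar x\|$. Hence $\EE\phi\le\frac\pi2\delta\sqrt{(g+1)/d}$. Conditioning on $x_n$ and applying Lemma~\ref{lem:stable}, we obtain
\[
\cR_x\le2\,\EE\|f(P_wx_n)-f(x_n)\|\le\pi\delta\sqrt{g+1}=\epsilon.
\]
This proves Theorem~\ref{thm:cross}(ii). \qed

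\subsection{Upper Bound for Nonlinear Keys}
Let $\alpha=\epsilon/32$, $\xi=\epsilon^2/(128d)$ and $M=\lceil4\sqrt d/\xi\rceil$. For a unit vector $x$, let $\tilde x\in\mathbb Z^d$ be $Mx$ with each coordinate rounded toward zero. Then $\|\tilde x\|\le M$, and $\ip{\tilde x_n}{\tilde x_j}/M^2$ is within $\xi/2$ of $\ip{x_n}{x_j}$.

Let $b=\lfloor\sqrt r\rfloor-1\ge1$ and $k=\lceil d/b\rceil$. Pad $\tilde x$ with zeros and split it into blocks $\tilde x^{(0)},\dots,\tilde x^{(k-1)}\in\mathbb Z^b$. With $G=2M^2+1$, put
\[
q=\sum_iG^{k-1-i}\tilde x_n^{(i)},\qquad a_j=\sum_iG^i\tilde x_j^{(i)}.
\]
Expanding $\ip q{a_j}$ in powers of $G$ gives $2k-1$ integer coefficients in $[-M^2,M^2]$. They are uniquely determined by $\ip q{a_j}$, and the middle one is $\ip{\tilde x_n}{\tilde x_j}$. For each of the at most $G^{2k-1}=(d/\epsilon)^{O(d/\sqrt r)}$ possible values $\theta$, use a head with values $x_j$ and scores
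\[
-(\ip q{a_j}-\theta)^2=-\big\langle(q,\theta)^{\otimes2},(a_j,-1)^{\otimes2}\big\rangle.
\]
Its rank is at most $(b+1)^2\le r$. The head with $\theta=\ip q{a_{i^*}}$ returns a point whose inner product with $x_n$ is at least $t_*-\xi$. The readout outputs the best returned point.

Let $t_{(2)}$ be the second largest inner product. If the output is not $x_{i^*}$, then $t_*-t_{(2)}\le\xi$. If $t_{(2)}>1-\alpha$, then the output and $x_{i^*}$ both lie within $\sqrt{2(\alpha+\xi)}$ of $x_n$. By Lemma~\ref{lem:gap}, $\cR_x\le8(\alpha+\xi)+2d\xi/\alpha\le\epsilon$. This proves Proposition~\ref{prop:nonlinear}. \qed

\section{Auxiliary Lemmas}\label{app:aux}
We use the following published results.
\begin{itemize}
\item[(F1)] \emph{Switching lemma} (\citep{hastad}; see \citep[Section 4.4]{odonnell}). After a $p$-restriction, a CNF or DNF of width at most $w$ has depth at least $k$ with probability at most $(5pw)^k$.
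\item[(F2)] \emph{VC classes} \citep{dudley,haussler}. As $f$ ranges over a $k$-dimensional space of real functions, the sets $\{f>0\}$ have VC dimension at most $k$, and so do their complements. For any probability measure and $\epsilon\in(0,1)$, a class of VC dimension at most $V$ has a cover of radius $\epsilon$, in the measure of the symmetric difference, with at most $e(V+1)(2e/\epsilon)^V$ members.
\item[(F3)] \emph{Hypercontractivity} \citep{nelson}. If $\gamma,\gamma'$ are $\rho$-correlated standard Gaussian vectors, then $\EE f(\gamma)h(\gamma')\le\|f\|_{1+\rho^2}\|h\|_2$.
\item[(F4)] \emph{Random projections} \citep[Lemma 2.2]{dg}. For $\beta\in(0,1)$, the projection of a uniform unit vector in $\RR^d$ onto a fixed $g$-dimensional subspace has squared norm at most $\beta g/d$ with probability at most $\exp(\frac g2(1-\beta+\log\beta))$. For $\beta=1/4$ this is at most $e^{-g/4}$.
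\end{itemize}

\begin{lemma}[Restricted Decision Trees]\label{lem:tree}
After a $p$-restriction, a function of depth at most $D$ has depth at least $k$ with probability at most $(2pD)^k$.
\end{lemma}

\begin{proof}
Take a tree of depth at most $D$ that repeats no variable along a path, and complete the restriction by uniform bits. If the restricted tree has depth at least $k$, then with conditional probability at least $2^{-k}$ the completed input follows a path with at least $k$ free variables. The completed input is independent of the free set, so the latter event has probability at most $\binom Dkp^k\le(pD)^k$.
\end{proof}

\begin{lemma}[Spherical Caps]\label{lem:caps}
For $a\in[0,1]$ and $\Delta\ge0$:
\[
\text{(i) }\Psi(a)\le e^{-da^2/2},\qquad
\text{(ii) }\Psi(a)\ge\frac{(1-a^2)^{d/2}}{2d},\qquad
\text{(iii) }\Psi(a+\Delta)\le e^{-(d-3)a\Delta}\Psi(a).
\]
\end{lemma}

\begin{proof}
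Part (i) is \citep[Lemma 2.2]{ball}. For (ii), let $v_k$ be the volume of the unit ball in $\RR^k$. The area of the cap is at least the volume $(1-a^2)^{(d-1)/2}v_{d-1}$ of its projection, and the sphere has area $dv_d\le2dv_{d-1}$. For (iii), the density of the inner product is proportional to $(1-t^2)^{(d-3)/2}$. For $a\le t\le1-\Delta$, we have $1-(t+\Delta)^2\le(1-t^2)e^{-2a\Delta}$. Integrate over $t$.
\end{proof}

\begin{lemma}[Gap Between the Two Nearest Points]\label{lem:gap}
Let $t_{(2)}$ be the second largest of the inner products $\ip{x_j}{x_I}$, $j\ne I$. For $0<\xi\le\alpha$,
\[
\PP\big(t_{(2)}\le1-\alpha,\ t_*-t_{(2)}\le\xi\big)\le\frac{d\xi}{2\alpha}.
\]
Consequently, for $N\le e^{d/8}$, the softmax head with scores $d^3\ip{x_I}{x_j}$, $j\ne I$, has both risks $O(1/d)$.
\end{lemma}

\begin{proof}
Given $t_{(2)}=a\le1-\alpha$, the gap is at most $\xi$ with probability $1-\Psi(a+\xi)/\Psi(a)$. Let $\zeta=1-\xi/(1-a)$. The map $t\mapsto1-\zeta(1-t)$ sends $[a,1]$ onto $[a+\xi,1]$. It multiplies $1-t$ by $\zeta$ and does not decrease $1+t$. A change of variables gives
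\[
\Psi(a+\xi)\ge\zeta^{(d-1)/2}\Psi(a)\ge\Big(1-\frac{d\xi}{2\alpha}\Big)\Psi(a),
\]
which proves the first claim.

For the second, take $\alpha=1/4$ and $\xi=d^{-2}$. The gap exceeds $d^{-2}$ except with probability at most $2/d+Ne^{-9d/32}$. When it does, the total softmax weight outside $i^*$ is at most $Ne^{-d}$.
\end{proof}

\end{document}
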